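# A Short Proof of Block-wise Asymptotic Normality in Generalized Fiducial Inference for Lipschitz Graphons with Known Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su, Hannig and Lee justified their fiducial confidence intervals for a graphon by a theorem stating that a block's edge density and its two fiducial distributions are asymptotically normal. The setting is a Lipschitz graphon, a point where its value lies in $(0,1)$, and $n$ nodes with known labels in $K$ bins, with $n/K\to\infty$ and $n/K^2\to0$. We derive all three normal limits in a few lines from the de Moivre–Laplace theorem for one fixed coin. The almost sure assertions of the theorem depend on how graphs of different sizes are related, which the original statement leaves open. We prove them with no further assumption on a suitable probability space, and on every probability space if $n/K\ge16\log n$. For a single growing graph we prove them if $n/K\ge100\log\log n$, and show that they can fail if $n/K\sim\frac18\log\log n$. We also give a counterexample to the companion theorem on the degree constraint, and prove its conclusion under a larger degree gap.**

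***Index Terms*—asymptotic normality, coupling, de Moivre–Laplace theorem, generalized fiducial inference, graphon.**

## I. Introduction

A graphon describes an exchangeable random graph by giving the probability of an edge as a function of two node labels. Su, Hannig and Lee [1] used generalized fiducial inference (GFI) [2] to construct block-wise confidence intervals for this function. Their main theorem [1, Theorem 2] says that, for a Lipschitz graphon with known labels and a suitable block size, the sampling distribution and the fiducial distributions of a block have the same normal limit.

The proof in [1] treats these distributions separately. For the sampling distribution, it uses Kolmogorov's strong law and Lindeberg's central limit theorem. For the fiducial distributions, it identifies them as Beta laws through order statistics, and then quotes the normal approximation of the Beta law. We know of no other proof of the whole theorem. The quoted approximation can be obtained by expanding the Beta density [e.g., 3], or from a ratio of Gamma variables and the delta method [e.g., 4]. General normal limits for fiducial distributions are given in [5, 6].

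In this work, we compare all three distributions with one binomial count whose success probability does not change with $n$. A first moment bound handles the sampling distribution, and a variance bound handles the fiducial distributions. This proof uses no Beta law, no delta method and no central limit theorem for triangular arrays. The only normal limit it imports is the de Moivre–Laplace theorem, which is what the sampling statement already says for a constant graphon.

The ingredients are classical. Writing a fiducial probability as a binomial tail goes back to Clopper and Pearson [7]; see also [2]. Veronese and Melilli [5] combine the same inversion with an expansion for triangular arrays, and Serfling [8, Sec. 2.3.3] combines its analogue for sample quantiles with the Berry–Esseen theorem. The variance bound that replaces these tools here is the one in Ghosh's proof of the Bahadur representation [9]. In a similar spirit, Chin [10] derives the i.i.d. central limit theorem from the de Moivre–Laplace theorem.

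We also correct two points in [1]. Its almost sure assertions, if read for one growing graph, need a growth condition on $n/K$. Its companion theorem on the degree constraint [1, Theorem 1] is false as stated. The short proof does not rely on either correction.

Sections II and III recall the model and the fiducial distributions. Section IV states the results, and Section V concludes. All proofs are in Section VI, where the main theorem occupies Sections VI-A and VI-B.

## II. A Review on Graphon

Let $g:[0,1]^2\to[0,1]$ be symmetric and Lipschitz with constant $L$ in the Euclidean norm. A labeled graph on $n$ nodes is generated by

$$w_k\overset{iid}{\sim}\text{Uniform}(0,1),\qquad A_{kl}\mid \boldsymbol w\overset{ind}{\sim}\text{Bernoulli}(g(w_k,w_l)),\quad k<l.$$

As in the theorems of [1], the labels are known, so "the data" means the labels and the edges.

Divide $[0,1]$ into $K=K_n$ consecutive bins $b_1,\dots,b_K$ of equal length, and put $B_{ij}=b_i\times b_j$. The number $n_i$ of labels in $b_i$ is binomial with mean

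$$h=n/K.$$

Block $B_{ij}$ contains $n_{ij}=n_in_j$ pairs of nodes if $i\ne j$, and $n_{ii}=\binom{n_i}{2}$ pairs if $i=j$. In both cases $\mathbb E n_{ij}\le h^2$.

Let $X_{ij}$ be the number of edges among these pairs, and let $\bar g_{ij}$ be the average of their edge probabilities. Let $p_{ij}=K^2\int_{B_{ij}}g$. We set $X_{ij}/n_{ij}=0$ when $n_{ij}=0$.

## III. Generalized Fiducial Inference

Let $V_1,V_2,\dots$ be i.i.d. Uniform$(0,1)$ variables, independent of the data, and define

$$N_m(q)=\sum_{k=1}^m\mathbf 1\{V_k\le q\},\qquad F_{m,q}(x)=\mathbb P(N_m(q)\le x).$$

Thus $N_m(q)$ is Binomial$(m,q)$. For $0\le x<m$, the function $q\mapsto F_{m,q}(x)$ decreases continuously and strictly from 1 to 0.

Take further independent uniform variables $U_{ij}=U_{ji}$. The upper and lower fiducial variables of [1] are the solutions of

$$F_{n_{ij},\,p^U_{ij}}(X_{ij})=U_{ij},\qquad F_{n_{ij},\,p^L_{ij}}(X_{ij}-1)=U_{ij},$$

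with $p^U_{ij}=1$ if $X_{ij}=n_{ij}$, and $p^L_{ij}=0$ if $X_{ij}=0$.

To treat them together, write $m=n_{ij}$ and let $(p^*,y)$ stand for either $(p^U_{ij},X_{ij}+1)$ or $(p^L_{ij},X_{ij})$. For $0<q<1$, the event $p^*\le q$ is the event $U_{ij}\ge F_{m,q}(y-1)$. Hence, with $m$ and $y$ held at their observed values,

$$\mathbb P(p^*\le q\mid\text{data})=\mathbb P(N_m(q)\ge y).\tag{1}$$

## IV. Theoretical Results

Fix $(u_0,v_0)\in(0,1)^2$, let $B_{ij}$ be the block containing it, and write

$$m=n_{ij},\qquad X=X_{ij},\qquad g_0=g(u_0,v_0),\qquad \sigma^2=g_0(1-g_0).$$

We assume $0<g_0<1$, which is implicit in [1] because its statement divides by $\sigma$.

**Lemma 1.** Along any deterministic sequences $r\to\infty$ and $q\to g_0$,

$$\frac{N_r(q)-rq}{\sigma\sqrt r}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Theorem 1.** Let $g$ be Lipschitz and $0<g_0<1$. Suppose that $n/K\to\infty$ and $n/K^2\to0$.

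(i) The limits

$$m\to\infty,\qquad X/m\to g_0\tag{2}$$

hold in probability, and

$$\frac{\sqrt m}{\sigma}\left(\frac Xm-g_0\right)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

(ii) Along every sequence of data satisfying (2), conditionally on the data,

$$\frac{\sqrt m}{\sigma}\left(p^U_{ij}-\frac{X+1}{m+1}\right)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad
\frac{\sqrt m}{\sigma}\left(p^L_{ij}-\frac{X}{m+1}\right)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3}$$

(iii) The graphs for all $n$ can be realized on one probability space so that (2) and (3) hold almost surely. If $n/K\ge16\log n$ for large $n$, then (2) and (3) hold almost surely in every joint realization.

This is [1, Theorem 2] under its original assumptions, with the meaning of "almost surely" made explicit. The first sentence of (iii) is equivalent to convergence in probability, and the second is stronger. Some distinction of this kind is unavoidable. The pairs in the block change with $n$, so Kolmogorov's strong law does not apply to them as it is used in [1]. The next result treats the most natural joint realization.

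**Proposition 1.** Under the assumptions of Theorem 1, let the $n$th graph consist of the first $n$ nodes of one infinite random graph generated by $g$.

(i) If $n/K\ge100\log\log n$ for large $n$, then (2) and (3) hold almost surely.

(ii) If $K=\lceil 8n/\log\log n\rceil$ for large $n$, then almost surely $m=1$ infinitely often. In that case $X/m\to g_0$ and both limits in (3) fail almost surely.

The choice of $K$ in (ii) satisfies all the rate assumptions of [1]. So the order $\log\log n$ in (i) cannot be lowered. The same order is familiar from pointwise density estimation [11].

The method of [1] also requires the row sums of a fiducial matrix to increase. Define the smallest degree gap and the rejection events by

$$\gamma=\min_{2\le i\le K}\frac1K\sum_{j=1}^K(p_{ij}-p_{i-1,j}),\qquad R_i=\Big\{\sum_jp^U_{ij}<\sum_jp^L_{i-1,j}\Big\}.$$

It is asserted in [1, Theorem 1] that $\mathbb P(\bigcup_iR_i)\to0$ whenever $K\to\infty$, $n/K\to\infty$ and $\gamma\ge\eta\sqrt K/n$ for a constant $\eta>0$. The last step of that proof drops a logarithmic factor.

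**Proposition 2.** Let $g$ be Lipschitz with constant $L$, let $K\to\infty$, and put $s^2=8K/n^2+3L^2/(nK)$.

(i) If $\gamma\ge5s\sqrt{\log K}$, then with probability tending to one,

$$\sum_jp^L_{ij}>\sum_jp^U_{i-1,j}\quad\text{for all } i=2,\dots,K.$$

In particular, $\mathbb P(\bigcup_iR_i)\to0$.

(ii) If $g(u,v)=(u+v)/2$ and $K=\lfloor n^{2/3}\rfloor$, then $\gamma\ge\sqrt K/(2n)$, but $\liminf\mathbb P(R_2)>0$.

On the event in (i), every matrix between the lower and upper fiducial matrices has increasing row sums. When $n/K^2\to0$, the gap required in (i) exceeds that of [1] by a factor of order $\sqrt{\log K}$.

## V. Concluding Remarks

For a Lipschitz graphon with known labels, the sampling and fiducial distributions of a block share a normal limit because both are small perturbations of the count $N_m(g_0)$. The condition $n/K\to\infty$ makes the block large, and the condition $n/K^2\to0$ makes the variation of $g$ within it negligible. We have not optimized the numerical constants, and our results do not address unknown labels.

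## VI. Technical Details

The proof of Theorem 1 uses the following textbook results, together with Slutsky's lemma and the Borel–Cantelli lemma. For the two inequalities, see [12].

- *De Moivre–Laplace theorem.* As $r\to\infty$, $Z_r:=(N_r(g_0)-rg_0)/(\sigma\sqrt r)\xrightarrow{\mathcal D}\mathcal N(0,1)$. We set $Z_0=0$.
- *Chernoff's bounds.* If $Y$ is binomial with mean $\mu\le\nu$, then $\mathbb P(Y<\mu/2)\le e^{-\mu/8}$ and $\mathbb P(Y>2\nu)\le e^{-\nu/3}$.
- *Hoeffding's inequality.* An average of $r$ independent Bernoulli variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2r\varepsilon^2}$.

### A. Proof of Lemma 1

Up to sign, $N_r(q)-N_r(g_0)$ is Binomial$(r,|q-g_0|)$. So the variable in the lemma differs from $Z_r$ by a variable with mean zero and variance at most $|q-g_0|/\sigma^2\to0$. ■

### B. Proof of Theorem 1

Let $\delta=\sup_{B_{ij}}|g-g_0|\le\sqrt2L/K$. By assumption, $h\to\infty$ and $\delta h\to0$.

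(i) If $n_i,n_j\ge h/2\ge2$, then $m\ge h^2/16$. Chernoff's bound, followed by Hoeffding's inequality given the labels, therefore shows that for $h\ge4$ and $\varepsilon>0$,

$$\mathbb P\left(m<\frac{h^2}{16}\ \text{ or }\ \Big|\frac Xm-g_0\Big|>\delta+\varepsilon\right)\le2e^{-h/8}+2e^{-\varepsilon^2h^2/8}.\tag{4}$$

This proves (2) in probability.

Let $q_1,\dots,q_m$ be the edge probabilities in the block. Without changing the law of $(m,X)$, we may take $X=\sum_{k\le m}\mathbf 1\{V_k\le q_k\}$. Given the labels, each term differs from $\mathbf 1\{V_k\le g_0\}$ with probability at most $\delta$. Hence

$$\mathbb E\left|\frac{\sqrt m}{\sigma}\Big(\frac Xm-g_0\Big)-Z_m\right|\le\frac{\delta\,\mathbb E\sqrt m}{\sigma}\le\frac{\delta h}{\sigma}\to0.$$

Since $m$ is independent of the $V_k$ and tends to infinity in probability, $Z_m\xrightarrow{\mathcal D}\mathcal N(0,1)$. This proves (i).

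(ii) Fix a sequence of data satisfying (2) and a real number $t$. With $(p^*,y)$ as in (1), put $q=y/(m+1)+t\sigma/\sqrt m$. Then $q\to g_0$ and $(y-mq)/(\sigma\sqrt m)\to-t$. By (1) and Lemma 1,

$$\mathbb P(p^*\le q\mid\text{data})=\mathbb P\left(\frac{N_m(q)-mq}{\sigma\sqrt m}\ge\frac{y-mq}{\sigma\sqrt m}\right)\to1-\Phi(-t)=\Phi(t),$$

where $\Phi$ is the standard normal distribution function. This is (3).

(iii) By (ii), it suffices to obtain (2) almost surely. The finitely valued variable $D_n=1/(m+1)+|X/m-g_0|$ tends to zero in probability, so its quantile function $Q_n$ tends to zero pointwise on $(0,1)$. Take one uniform variable $W$, and draw the $n$th labeled graph from its conditional law given $D_n=Q_n(W)$. Each graph then has the correct law, and $D_n\to0$ almost surely.

If $h\ge16\log n$ for large $n$, the right side of (4) is summable for every $\varepsilon>0$. The Borel–Cantelli lemma then gives (2) in any joint realization. ■

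### C. Proof of Proposition 1

(i) Fix $\varepsilon>0$. Group the values of $n$ into classes $(a,H)$ defined by $2^a\le n<2^{a+1}$ and $H\le h<2H$, where $H$ is a power of 2. Consider a nonempty class with $a$ large. Then $H\ge40\log a$. With $\ell=H/2^a$, every $n$ in the class has $\ell/2<1/K<2\ell$.

Consider the four open intervals of length $\ell/4$ having $u_0$ or $v_0$ as an endpoint. They lie in $[0,1]$ for large $a$, and each of $b_i,b_j$ contains one of them. By Chernoff's bounds, the following hold except with probability at most $5e^{-H/32}$:

- each of the four intervals contains at least $H/8$ of the first $2^a$ labels;
- at most $32H$ of the first $2^{a+1}$ labels lie within $2\ell$ of $u_0$ or $v_0$.

Condition on such labels. The first property gives $m\ge H^2/256$ throughout the class. The set of nodes in a bin is determined by three of its members: those with the smallest label, the largest label and the largest index. By the second property, the block therefore takes at most $(32H)^6$ different sets of pairs as $n$ ranges over the class.

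Apply Hoeffding's inequality to each of these sets. The probability that some $n$ in the class has $m<H^2/256$ or $|X/m-\bar g_{ij}|>\varepsilon$ is at most

$$5e^{-H/32}+2(32H)^6e^{-\varepsilon^2H^2/128}\le6e^{-H/32}$$

for large $a$. The sum over $H\ge40\log a$ is $O(a^{-5/4})$, which is summable in $a$. Since $|\bar g_{ij}-g_0|\le\delta\to0$, the Borel–Cantelli lemma gives (2). Theorem 1(ii) then gives (3).

(ii) Consider the sizes $n=t_r:=2^{r^2}$, for which $h\sim\frac14\log r$. Let $E_r$ be the event that the nodes with indices in $(t_{r-1},t_r]$ form exactly one pair in the block at size $t_r$. These events are independent. The multinomial formula gives

$$\mathbb P(E_r)\sim h^2e^{-2h}\ \text{ if }u_0\ne v_0,\qquad \mathbb P(E_r)\sim\tfrac12h^2e^{-h}\ \text{ if }u_0=v_0.$$

In both cases $\sum_r\mathbb P(E_r)=\infty$, so infinitely many $E_r$ occur almost surely.

The probability that one of the first $t_{r-1}$ labels lies in $b_i\cup b_j$ at size $t_r$ is at most $2h\,2^{1-2r}$, which is summable. Hence $m=1$ infinitely often, almost surely. At those sizes $X/m\in\{0,1\}$, and the variables in (3) are bounded in absolute value by $1/\sigma$. This rules out all three limits. ■

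### D. Proof of Proposition 2

Say that a centered variable $Y$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all real $\lambda$. This implies $\mathbb P(|Y|>t)\le2e^{-t^2/(2v)}$. We use the bounded differences inequality [12]: if a function of independent variables changes by at most $c_k$ when the $k$th variable changes, then after centering it has proxy $\frac14\sum_kc_k^2$.

We first show that, given the data, $p^*$ has mean $\mu=y/(m+1)$ and $p^*-\mu$ has proxy $1/(4(m+1))$. A sharper bound is in [13], and the argument below is the standard one for a bounded Stein kernel [e.g., 14].

If $y\in\{0,m+1\}$, then $p^*=\mu$. Otherwise, differentiating (1) gives the Beta density $f(q)\propto q^{y-1}(1-q)^{m-y}$, with mean $\mu$ and variance $\mu(1-\mu)/(m+2)$. It satisfies $(q(1-q)f)'=(m+1)(\mu-q)f$. For $\psi(\lambda)=\mathbb Ee^{\lambda(p^*-\mu)}$, integration by parts yields

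$$|\psi'(\lambda)|=\frac{|\lambda|}{m+1}\,\mathbb E\big[p^*(1-p^*)e^{\lambda(p^*-\mu)}\big]\le\frac{|\lambda|\,\psi(\lambda)}{4(m+1)}.$$

Integrating $(\log\psi)'$ from 0 proves the claim.

Now condition on the bin of every node, and suppose that all $n_i$ lie in $[h/2,2h]$ with $h\ge4$. This excludes probability at most $2Ke^{-h/8}$, and it gives $h^2/16\le n_{ij}\le4h^2$. For either the upper or the lower variables $p^*_{ij}$, with conditional means $\mu_{ij}$, write

$$\frac1K\sum_j(p^*_{ij}-p_{ij})=\frac1K\sum_j(p^*_{ij}-\mu_{ij})+\frac1K\sum_j\Big(\frac{X_{ij}}{n_{ij}}-\bar g_{ij}\Big)+\frac1K\sum_j(\bar g_{ij}-p_{ij})+\rho_i.\tag{5}$$

Here $|\rho_i|\le16/h^2$, because $|\mu_{ij}-X_{ij}/n_{ij}|\le1/n_{ij}$.

The first term given the data, and the second term given the labels, each have proxy $\sum_j1/(4K^2n_{ij})\le4K/n^2$.

The third term is centered, because the labels are independent and uniform in their bins. Moving a label within $b_i$ changes it by at most $2L/(Kn_i)$. Moving a label within another bin $b_j$ changes it by at most $L/(K^2n_j)$. The squares of these bounds sum to at most $10L^2/(K^2h)$, so the third term has proxy $3L^2/(nK)$.

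By successive conditioning, the sum of the three terms has proxy $s^2$.

(i) The degree gaps sum to at most 1, so $(K-1)\gamma\le1$. With the assumption on $\gamma$, this forces $h\ge\sqrt{K\log K}$. Consequently $Ke^{-h/8}\to0$ and $h^{-2}=o(s)$. By a union bound, all $2K$ quantities (5) are at most $2s\sqrt{\log K}+16/h^2$ in absolute value, except with probability $4/K+o(1)$. This bound is eventually smaller than $\gamma/2$, which proves (i).

(ii) Here every degree gap equals $1/(2K)\ge\sqrt K/(2n)$. Also $h^2\sim K$ and $s=O(1/K)$, and the condition on the $n_i$ holds with probability tending to one. Let $\Delta=\sum_j(p^U_{2j}-p^L_{1j})$, so that $R_2=\{\Delta<0\}$. The bounds on the terms of (5) give

$$M:=\mathbb E(\Delta\mid\text{data})=\tfrac12+O_P(Ks)+O_P(K/h^2)=O_P(1).$$

The difference $\Delta-M$ is a sum of $2K$ centered fiducial variables. The four with $j\le2$ are $O_P(1/h)$. The others are independent given the data, and their third absolute moments sum to $O(K/h^3)\to0$. Let $\tau^2$ be the sum of their variances.

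For large $n$ and $j>K/2$, we have $g\in[1/5,4/5]$ on $B_{2j}$. By Hoeffding's inequality, with probability tending to one, all the corresponding means $\mu_{2j}$ lie in $[1/8,7/8]$. The Beta variance formula and $n_{2j}\le4h^2$ then give $\tau^2\ge c$ for a constant $c>0$.

Lyapunov's theorem states that a standardized sum of independent centered variables is asymptotically normal when their third absolute moments sum to $o(\tau^3)$. Applied conditionally, it gives

$$\mathbb P(R_2\mid\text{data})=\Phi(-M/\tau)+o_P(1).$$

Since $M/\tau=O_P(1)$, the expectation of this probability is bounded away from zero. ■

### E. Remark

The proof of Theorem 1 uses smoothness only through the condition $h\sup_{B_{ij}}|g-g_0|\to0$. It therefore covers $\alpha$-Hölder graphons when $n/K\to\infty$ and $n/K^{1+\alpha}\to0$, which is the extension in [1, Sec. IX-D]. It also covers graphons that are Lipschitz or Hölder on each of finitely many closed rectangles covering the square. If jumps between the pieces are allowed, it applies at every point interior to a piece. Finally, the proofs of (2), in probability and almost surely, remain valid when $g_0\in\{0,1\}$.
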